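# Multiplicative noise in the stochastic Darcy problem: Equivalence with direct observation and merging of posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a conductivity tensor $a$ from one noisy realization of the solution of $-\nabla\cdot(a\nabla p)=\eta$ on a bounded domain of dimension $d\in\{2,3\}$. The source $\eta$ is an unobserved white noise with unknown mean, so this is a multiplicative noise model with infinite-dimensional data. We prove that, as the measurement noise level $\varepsilon$ tends to zero, the problem becomes statistically equivalent to observing the source together with an explicit pointwise function of $a$ in additive white noise of level $\varepsilon^{d/4}$. On Hölder balls of tensors, the equivalence holds if and only if the exponent exceeds $d/2$. It implies equivalence in Le Cam's sense, and it makes the two posteriors merge in total variation for every prior of this regularity. For scalar conductivities we deduce a Gaussian approximation of the whole posterior.

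**Key words.** Bayesian inverse problems, multiplicative noise, stochastic PDE, asymptotic equivalence, small noise limit.

## 1. Introduction

Let $D\subset\mathbb R^d$, $d\in\{2,3\}$, be a smooth bounded domain. For a field $a$ of positive definite matrices, let $H(a):\eta\mapsto p$ be the solution operator of
$$-\nabla\cdot(a\nabla p)=\eta\ \text{ in }D,\qquad p=0\ \text{ on }\partial D.$$
We wish to determine $a$ from one measurement $y$ of $p$. With $z\in L^2(D)$ and $\xi$ a white noise, there are three natural models for the measurement:

(i) a deterministic source and additive noise, $y=H(a)z+\varepsilon\xi$;

(ii) a random source, $y=H(a)\eta$ with $\eta\sim N(z,I)$;

(iii) a random source and independent additive noise, $y=H(a)\eta+\varepsilon\xi$.

Model (i) is a standard test problem in Bayesian inversion [8]. For scalar $a$ and a suitable known source, the posterior is consistent [16]. The problem is nevertheless ill-posed: the Fisher information for many smooth linear functionals vanishes, which rules out Bernstein–von Mises theorems for them [23]. If $a$ is a tensor, or if $z$ is unknown, then $a$ is not identifiable.

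In (ii) and (iii) the unknown acts on the noise. Dunlop [11] analysed multiplicative and mixed noise for finite-dimensional data, and proposed (ii) as an example for a theory with infinite-dimensional data. That proposal assumed a measure dominating all the likelihoods. Here there is none, since distinct smooth coefficients give mutually singular laws [3]. We therefore study the mixed model (iii) as $\varepsilon\to0$. Equations of this type also define nonstationary random fields in spatial statistics [20, 14]. For parabolic equations, estimators and information bounds have been obtained in [1, 25].

Positive scalar multiplicative noise becomes additive on taking logarithms. We ask whether operator-valued multiplicative noise can also be made additive without losing information. The natural language is Le Cam's asymptotic equivalence [19, 4, 24]. For dependent Gaussian data, equivalence with additive white noise is known for stationary time series [17], and for the volatility of a noisily observed martingale with Hölder exponent above $(1+\sqrt5)/4$ [26]. The latter is the closest precedent; it has one space dimension, and the covariance is affine in a scalar unknown function. A general result for $n\times n$ covariance matrices that are well approximated in dimension $K$ is given in [6], under the condition $K^{10}\log n=o(n)$. At the regularity considered here, the analogue of $K$ is almost as large as the analogue of $n$.

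In this article we show that (iii), with both $a$ and $z$ unknown, is asymptotically equivalent to
$$\tilde y=\big(\Theta(a)+\varepsilon^{d/4}\xi_1,\ \ z+\xi_2\big),\tag{1.1}$$
where $\xi_1,\xi_2$ are independent white noises and $\Theta$ is an explicit injective map acting pointwise. No differential equation appears in (1.1). For a scalar conductivity in the plane, the first component is a multiple of $a^{-1/2}+\sqrt{2\varepsilon}\,\xi_1$.

The proof lowers the measurement noise continuously, so that the data become a diffusion process, and then rotates the increments of this process by adapted isometries. Such rotations underlie the martingale embeddings used to prove central limit theorems in [12]. Ours are built one spatial scale at a time, in the spirit of the dyadic coupling of [18], and this is what yields the optimal regularity. Centring at a preliminary estimator is a device from [24].

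### 1.1. Our contributions

- We prove that (iii) and (1.1) are asymptotically equivalent on every ball of uniformly elliptic $C^\alpha$ tensors with $\alpha>d/2$ (Theorem 4.1). The result is global, and $a$ is unknown up to the boundary.
- We prove that equivalence fails for every $\alpha\le d/2$ (Theorem 4.2).
- We show that the posteriors of the two models merge in total variation for every prior of this regularity (Corollary 4.3). For a Gaussian prior on $a^{-d/4}$ in the scalar case, the posterior is asymptotically Gaussian in total variation (Corollary 4.4).

## 2. The Bayesian approach

We first define the two data models and their posteriors. We then introduce a distance between models that controls the distance between posteriors.

### 2.1. The data models and the posterior distributions

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for $L^2$ norms and inner products, and $\|\cdot\|_q$ for $L^q$ norms. For a matrix field $w$, put $L_w=-\nabla\cdot(w\nabla)$. Let $\mathbb S$ be a linear space of symmetric $d\times d$ matrices containing $I$, and let $\mathbb S_+$ be the set of its positive definite elements. For $A\in\mathbb S_+$ define an inner product on $\mathbb S$ by
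$$\mathcal I_A(W,W)=\frac{2}{(2\pi)^d}\int_{\mathbb R^d}\frac{(k\cdot Wk)^2\,dk}{(k\cdot Ak)^2(1+(k\cdot Ak)^2)^2}
=\frac{16}{d(2\pi)^d}\int_{\mathbb R^d}\frac{(k\cdot Wk)^2\,dk}{(1+(k\cdot Ak)^2)^3}.\tag{2.1}$$
The second equality is a radial integration by parts.

**Assumptions 2.1.**

(i) The unknown $u=(a,z)$ lies in $\mathcal U=\mathcal A\times\mathcal Z$. Here $\mathcal Z\subset L^2(D)$ is nonempty and compact, and for some $\alpha>0$ and $M\ge2$,
$$\mathcal A=\{a:\bar D\to\mathbb S\ :\ \|a\|_{C^\alpha}\le M,\ a\ge M^{-1}I\}.$$

(ii) $\Theta$ is a smooth injective map from $\mathbb S_+$ into a separable Hilbert space $\mathbb H$, with $\|\Theta'(A)W\|_{\mathbb H}^2=\mathcal I_A(W,W)$.

As an injective immersion, $\Theta$ is bi-Lipschitz on compact sets.

**Example 2.2.** Assumption 2.1(ii) always holds with $\mathbb H=L^2(\mathbb R^d)$ and
$$\Theta(A)(k)=\big(2(2\pi)^d\big)^{-1/2}\log\big(1+(k\cdot Ak)^{-2}\big).$$
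If $\mathbb S$ consists of the multiples of $I$, evaluating (2.1) shows that we may instead take $\mathbb H=\mathbb R$ and $\Theta(aI)=a^{-d/4}/c_d$, where $c_2^2=2$ and $c_3^2=9\pi/\sqrt2$.

Let $\mathcal V=H^2(D)\cap H^1_0(D)$ and $Y=\mathcal V^*$. Since $d\le3$, both $L_a^{-1}=H(a)$ and the embedding $L^2(D)\subset Y$ are Hilbert–Schmidt. Thus $p\in L^2(D)$ and $\xi\in Y$ almost surely.

Let $\mathcal M_\varepsilon$ be the family of laws of $y=L_a^{-1}\eta+\varepsilon\xi$, indexed by $u\in\mathcal U$. Let $\mathcal N_\varepsilon$ be the family of laws of (1.1), where $\xi_1$ and $\xi_2$ are white noises over $L^2(D;\mathbb H)$ and $L^2(D)$. By the Cameron–Martin theorem, each family is dominated by the law of its additive noise. Given a prior $\mu_0$, Bayes' theorem [8] therefore provides posteriors $\mu^y$ and $\tilde\mu^{\tilde y}$.

### 2.2. Comparing data models

**Definition 2.3.** For families $\mathcal P=(\mathbb P_u)$ and $\mathcal Q=(\mathbb Q_u)$ on Polish spaces, let
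$$\Delta(\mathcal P,\mathcal Q)=\inf_{\mathsf K,\mathsf K'}\ \sup_u\ d_{\rm TV}\big(\mathbb P_u(dy)\mathsf K(y,d\tilde y),\ \mathbb Q_u(d\tilde y)\mathsf K'(\tilde y,dy)\big),$$
where the infimum is over Markov kernels that do not depend on $u$.

Taking marginals shows that $\Delta$ dominates Le Cam's distance. It is a symmetric relative of his notion of insufficiency [19]. The following lemma is proved in the appendix.

**Lemma 2.4.**

(i) *$\Delta$ satisfies the triangle inequality.*

(ii) *On a common sample space, $\Delta\le\sup_u d_{\rm TV}(\mathbb P_u,\mathbb Q_u)$. If $\mathcal P$ is dominated and $\mathcal Q$ is the family of laws of a sufficient statistic, then $\Delta=0$.*

(iii) *Fix $\mathsf K,\mathsf K'$, and let $\bar d$ be the $\mu_0$-average of the total variation distance in Definition 2.3. If $u\sim\mu_0$, $y\sim\mathbb P_u$ and $\tilde y\sim\mathsf K(y,\cdot)$, then $\mathbb E\,d_{\rm TV}(\mu^y,\tilde\mu^{\tilde y})\le2\bar d$.*

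## 3. The data at a fixed noise level

The aim of this section is Proposition 3.6. It says that the conditional mean of $p$ depends on $a$, up to a small error, through an isometric image of $\Theta(a)$.

Throughout, Assumptions 2.1 hold with $d/2<\alpha<2$, and the noise level is $t^{-1/2}$ with $t$ large. Constants $c,C$ do not depend on $t$ or $u$. Put
$$h=t^{-1/4},\quad N=h^{-d},\quad b=N^{-1/(2\alpha+d)},\quad r=b^\alpha=(h/b)^{d/2},\quad \ell=h\log^2h.$$
Here $h$ is the smallest length scale of $p$ visible in the data, and $r$ is the accuracy to which $a$ will be estimated. Note that $h\le r\le b$.

A quantity is *negligible* if it is $O(h^n)$ for every $n$. Following [13], we write $\Xi\prec\Xi'$ if, for every $\kappa>0$, the probability that $\Xi>h^{-\kappa}\Xi'$ is negligible, uniformly in $u$. We also use this notation for deterministic quantities. When a bound is stated for all functions $v$, the exceptional event does not depend on $v$.

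By hypercontractivity, a polynomial of degree at most two in Gaussian variables is $\prec$ its root mean square in absolute value. Polynomially many such bounds hold simultaneously. The law of $y$ under $(a,z)$ has a density with respect to its law under $(a,0)$, with second moment at most $e^{\|z\|^2}$. It therefore suffices to prove $\prec$ bounds when $z=0$.

### 3.1. Resolvent estimates

Define
$$S_a=(h^2L_a+i)^{-1},\qquad R_a=S_aS_a^*=(I+h^4L_a^2)^{-1},\qquad\Sigma_a=h^4R_a=(L_a^2+t)^{-1},$$
so that $S_a=h^2L_aR_a-iR_a$. By the Lax–Milgram lemma, $\Sigma_a$ maps $Y$ boundedly into $\mathcal V$. With $X=ty$, Gaussian conditioning gives
$$\mathbb E_u(p\,|\,y)=m_a+L_a\Sigma_az,\qquad m_a:=\Sigma_aX.\tag{3.1}$$
We use the norms
$$\|v\|_{h,q}=\|v\|_q+h\|\nabla v\|_q,\qquad[m]_q=\|\nabla^2m\|_q+h^{-1}\|\nabla m\|_q.$$

For $1<q<\infty$ and $0<\kappa<\alpha-1$, elliptic regularity [15, Chapters 6 and 9] gives, uniformly on $\mathcal A$,
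$$\|L_a^{-1}f\|_{W^{2,q}}\le C\|f\|_q,\qquad\|L_a^{-1}f\|_{C^{2+\kappa}}\le C\|f\|_{C^\kappa}.\tag{3.2}$$
The semigroup generated by $-L_a$ is symmetric and sub-Markovian. It is therefore analytic and contractive on $L^q$ in a sector depending only on $q$ [9, Theorem 1.4.2]. Hence $S_a$ is uniformly bounded on $L^q$, and (3.2) and interpolation yield
$$\|S_ag\|_q+[h^2S_ag]_q\le C\|g\|_q.\tag{3.3}$$
The same holds for $S_a^*$. Let $\delta(x)=\operatorname{dist}(x,\partial D)$. For $m\in\mathcal V$ and $\varrho\ge h$, Sobolev embedding gives
$$\|\nabla m\|_{L^2(D\cap B(x,\varrho))}\prec\varrho\|m\|_{H^2},\qquad|m(x)|\prec(h+\delta(x))^{2-d/2}\|m\|_{H^2}.\tag{3.4}$$

Let
$$T_0=S_a,\qquad T_1=h^{-1}\nabla L_a^{-1}S_a,\qquad T_2=\nabla^2L_a^{-1}S_a,$$
acting on $L^2(\mathbb R^d;\mathbb C)$ after restriction to $D$. Let $T_j^A$ be the corresponding Fourier multipliers on $\mathbb R^d$ for a constant coefficient $A$, except that $T_1^A=0$ when $d=2$. Finally put
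$$\theta=\frac{h}{h+\delta},\qquad\omega_0=\omega_2=h+\theta^{d/2},\qquad\omega_1=\theta^{d/2-1}.$$

**Lemma 3.1.** *Let $j\in\{0,1,2\}$, $x\in D$ and $\|g\|\le1$. The following hold uniformly.*

(i) *$|T_jg(x)|\prec\sqrt N$.*

(ii) *If $g$ is real and vanishes on $B(x,\ell)$, then $\operatorname{Re}T_jg(x)$ is negligible.*

(iii) *If $A=a(x_0)$ with $|x-x_0|\le2\ell$, then $|T_jg(x)-T_j^Ag(x)|\prec\sqrt N\,\omega_j(x)$.*

The proof is in the appendix. When $z=0$, the field $m_a$ is centred with covariance $L_a^{-2}R_a$. Hence, for independent real white noises $g_1,g_2$,
$$m_a\overset{\rm law}{=}\operatorname{Re}L_a^{-1}S_a(g_1+ig_2).\tag{3.5}$$
Lemma 3.1(i) bounds the pointwise variances of its derivatives. Gaussian moment bounds then give
$$[m_a]_q\prec\sqrt N\qquad\text{for every }q<\infty.\tag{3.6}$$

### 3.2. A preliminary estimator

We use local quadratic variations, which are a standard tool for nonstationary fields; see for example [2].

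**Proposition 3.2.** *There is a countably valued measurable function $\hat a=\hat a(t,X)\in\mathcal A$ such that $\|a-\hat a\|_{h,\infty}\prec r$.*

*Proof.* Fix a nonzero real $\phi\in C_c^\infty(B(0,1))$, and put
$$\psi_x=h^{-d/2}(\nabla\phi)((\cdot-x)/h),\qquad\sigma(x)=\langle y,\Delta\psi_x\rangle\in\mathbb R^d.$$
Let $\Omega$ range over the cubes of the grid $b\mathbb Z^d$ that lie in $D$ at distance at least $b$ from $\partial D$, and let $x\in\Omega$. Since $L_a^{-1}=h^2S_a+iL_a^{-1}S_a$, for real $g$ we have
$$\langle L_a^{-1}g,\Delta\psi_x\rangle=\int(T_0g)\,h^2\Delta\psi_x+i\int(\operatorname{tr}T_2g)\,\psi_x .$$
Both $\psi_x$ and $h^2\Delta\psi_x$ have $L^1$ norm $O(h^{d/2})$, and $\omega_2\le Cr$ on their support. Lemma 3.1(iii) therefore shows that $L_a^{-1}\Delta\psi_x$ is within $L^2$ distance $\prec r$ of its whole-space analogue with coefficient $a(x)$. By Plancherel's theorem, $|\mathbb E\,\sigma\sigma^\top(x)-\Psi(a(x))|\prec r$, where
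$$\Psi(A)=(2\pi)^{-d}\int kk^\top|k|^4|\hat\phi(k)|^2\big(1+(k\cdot Ak)^{-2}\big)\,dk.$$
The map $\Psi$ is smooth. By the mean value theorem, on compact subsets of $\mathbb S_+$,
$$-(\Psi(A)-\Psi(A')):(A-A')\ge c\int(k\cdot(A-A')k)^2|k|^{-2}|\hat\phi|^2\,dk\ge c'|A-A'|^2.\tag{3.7}$$

The operator $\Delta L_a^{-1}$ is bounded on $L^2$. By Young's inequality, the covariance operator of $\sigma$ on $L^2(\Omega)$ thus has norm $O(h^d)$, and its trace is $O(b^d)$. The average of $\sigma\sigma^\top$ over $\Omega$ therefore has standard deviation $O((h/b)^{d/2})=O(r)$. Consequently the misfit
$$\mathcal D(a')=\max_\Omega\Big|b^{-d}\int_\Omega\big(\sigma\sigma^\top-\Psi(a')\big)\Big|$$
satisfies $\mathcal D(a)\prec r$.

Fix a sequence that is dense in $\mathcal A$ for the uniform norm. Let $\hat a$ be its first element with $\mathcal D\le\inf_{\mathcal A}\mathcal D+r$. Then $F=\Psi(\hat a)-\Psi(a)$ is bounded in $C^\alpha$, and its averages over the cubes are $\prec r$.

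Each point of $D$ lies within distance $Cb$ of a $2\times\dots\times2$ block of cubes. On that neighbourhood $F$ is within $O(b^\alpha)$ of an affine function, which is controlled by its averages over the cubes of the block. Hence $\|F\|_\infty\prec r$, and (3.7) gives $\|a-\hat a\|_\infty\prec r$. Interpolation with the $C^\alpha$ bound gives $\|\nabla(a-\hat a)\|_\infty\prec r/b\le r/h$. ∎

### 3.3. Linearization

For Lipschitz $v:\bar D\to\mathbb S$, define $V_av\in L^2(D)$ by
$$\langle V_av,\psi\rangle=-\langle L_vm_a,L_a\varphi_a\rangle-\langle L_am_a,L_v\varphi_a\rangle,\qquad\varphi_a=h^2R_a\psi.\tag{3.8}$$
We study $V_a$ on nested finite element spaces.

Triangulate $\bar D$ smoothly [22, Theorem 10.6], and refine the reference simplices $l$ times by regular subdivision. Let $\mathcal H_l$ consist of the continuous $\mathbb S$-valued functions that are affine on each cell in reference coordinates. Its nodal basis $(\phi_i)$ satisfies $\|\sum c_i\phi_i\|\asymp2^{-ld/2}|c|_{\ell^2}$. For $v\in\mathcal H_l$, each cell $\Lambda$, and the nodal interpolant $I_l$, we have the standard bounds
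$$\sup_\Lambda\big(|v|+2^{-l}|\nabla v|\big)\le C2^{ld/2}\|v\|_{L^2(\Lambda)},\qquad\|w-I_lw\|_{2^{-l},\infty}\le C2^{-l\alpha}\|w\|_{C^\alpha}.\tag{3.9}$$
We only use levels with $h2^l\le1$.

**Lemma 3.3.** *Let $w=a-\hat a$. Then*

(i) *$\|h^{-2}(m_a-m_{\hat a})-V_{\hat a}w\|\prec\sqrt N\,r^2$;*

(ii) *$\|V_{\hat a}v\|\prec\sqrt N\|v\|_{h,\infty}$ for all Lipschitz $v$;*

(iii) *$\|V_av\|\prec\sqrt N\|v\|$ and $\|(V_a-V_{\hat a})v\|\prec\sqrt N\,r\|v\|$ for all $v\in\mathcal H_l$.*

*Proof.* Testing the equations for $m_a$ and $m_{\hat a}$ against $\varphi_{\hat a}$ gives
$$h^{-2}\langle m_a-m_{\hat a},\psi\rangle=-\langle L_wm_a,L_{\hat a}\varphi_{\hat a}\rangle-\langle L_am_a,L_w\varphi_{\hat a}\rangle.\tag{3.10}$$
Equivalently,
$$m_a-m_{\hat a}=-h^2S_{\hat a}\big[(h^2L_{\hat a}S_{\hat a}^*)L_wm_a+(h^2L_wS_{\hat a})^*L_am_a\big].$$
We have $\|L_wm\|_q\le C\|w\|_{h,\infty}[m]_q$. Applying (3.3) with the exponent $q$ and with its conjugate gives
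$$[m_a-m_{\hat a}]_q\le C\|w\|_{h,\infty}[m_a]_q\prec\sqrt N\,r.$$
The same argument with $h^{-2}\psi$ in place of $X$ gives $[\varphi_a-\varphi_{\hat a}]_2\prec r\|\psi\|$. Also $[\varphi_a]_2+[\varphi_{\hat a}]_2\le C\|\psi\|$.

For $1/q+1/s=1/2$, Hölder's inequality gives
$$|\langle L_vm,L_{v'}\varphi\rangle|+|\langle L_{v'}m,L_v\varphi\rangle|\le C\|v\|_{h,s}\|v'\|_{h,\infty}[m]_q[\varphi]_2 .$$
By (3.6), the right side of (3.8) is thus $\prec\sqrt N\|v\|_{h,s}\|\psi\|$. Replacing any occurrence of $a$ in it by $\hat a$ changes it by $\prec\sqrt N\,r\|v\|_{h,s}\|\psi\|$. Taking $s=\infty$ proves (ii) and, by comparison with (3.10), also (i). For (iii), (3.9) gives $\|v\|_{h,s}\le Ch^{-d/q}\|v\|$, and $q$ may be taken arbitrarily large. ∎

Put $\nu^2=dN/4$ and $\langle v,v'\rangle_a=\int_D\mathcal I_{a(x)}(v(x),v'(x))\,dx$. We next show that $\nu^{-1}V_a$ nearly preserves this inner product. The error is smaller on coarser spaces, and its second part comes from the boundary and the variation of $a$.

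**Proposition 3.4.** *For all $l$ and all $v,v'\in\mathcal H_l$,*
$$\big|\nu^{-2}\langle V_av,V_av'\rangle-\langle v,v'\rangle_a\big|\prec\Big((h2^l)^{d/2}\|v\|+h2^{l/2}\min\{\|v\|_\infty,2^{l/2}\|v\|\}\Big)\|v'\|.\tag{3.11}$$

*Proof.* Write $F_jg=\operatorname{Re}T_jg$, and note that $\varphi_a=\operatorname{Re}L_a^{-1}S_a\psi$ for real $\psi$. By (3.5) and (3.8), $V_av$ has, jointly in $v$, the law of $\mathcal T_v(g_1+ig_2)$, where
$$\mathcal T_v=\int_D\big(v:\tau_2+h\operatorname{div}v\cdot\tau_1\big)\,dx,\qquad\langle\tau_j(x)g,\psi\rangle=F_0\psi(x)F_jg(x)+F_j\psi(x)F_0g(x).$$
The components of $\tau_j(x)$ are real-linear operators of rank at most two from $L^2(\mathbb R^d;\mathbb C)$ to $L^2(\mathbb R^d;\mathbb R)$.

*The kernels.* Let $\Gamma_{jk}(x,x')=N^{-1}\langle\tau_j(x),\tau_k(x')\rangle_{\rm HS}$, taken componentwise. Define $\Gamma^A_{jk}(x'-x)$ in the same way from the $T^A_j$.

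Lemma 3.1(i) gives $|\Gamma_{jk}|\prec N$. If $|x-x'|>2\ell$, part (ii) shows that $\tau_j(x)^*\tau_k(x')$, and hence $\Gamma_{jk}(x,x')$, is negligible. If $|x-x'|\le2\ell$, then $\omega_j(x')\prec\omega_j(x)$, and part (iii) gives
$$|\Gamma_{j2}(x,x')-\Gamma^A_{j2}(x'-x)|\prec N\omega_j(x),\qquad j=1,2,\quad A\in\{a(x),a(x')\}.\tag{3.12}$$

By reflection symmetry, $\Gamma_{22}^A(\zeta)$ is even and $\Gamma^A_{12}(\zeta)$ is odd. Both decay exponentially in $|\zeta|/h$, because the factors coming from $\psi$ are derivatives of the kernel of $R_A^2$. The kernel $\Gamma^A_{22}$ is a sum of four products. By Plancherel's theorem, the integral of each, evaluated on $(W,W)$, equals $(2\pi)^{-d}\int(k\cdot Wk)^2(1+(k\cdot Ak)^2)^{-3}dk$. Hence (2.1) gives
$$\int_{\mathbb R^d}\Gamma^A_{22}(\zeta)\,d\zeta=\frac d4\,\mathcal I_A.\tag{3.13}$$

*The mean.* The quantity $N^{-1}\mathbb E\langle V_av,V_av'\rangle$ is a sum of double integrals against the $\Gamma_{jk}$. We may restrict these to $|x-x'|\le2\ell$. On this set,
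$$N\iint|v(x)-v(x')|^2\prec h^2\|\nabla v\|^2\le C(h2^l)^2\|v\|^2.\tag{3.14}$$
The average of $\theta^s$ over a cell is $\prec(h2^l)^{\min(s,1)}$, and $\int_D\theta\prec h$. So (3.9) gives
$$\int\omega_2|v|^2\prec h\min\{\|v\|_\infty^2,2^l\|v\|^2\},\qquad\int\omega_1h|\nabla v||v'|\prec(h2^l)^{d/2}\|v\|\|v'\|.\tag{3.15}$$

The $\Gamma_{11}$ term is $\prec(h2^l)^2\|v\|\|v'\|$. In the $\Gamma_{12}$ term, (3.14) allows us to replace $v'(x')$ by $v'(x)$ at the same cost. Next, $|\int\Gamma_{12}(x,x')dx'|\prec\omega_1(x)$. This follows from (3.12) and oddness if $\delta(x)>2\ell$, and from $1\prec\omega_1(x)$ otherwise. The second bound in (3.15) therefore controls this term. The $\Gamma_{21}$ term is symmetric.

Replace $\Gamma_{22}$ by $\bar\Gamma(x,x')=\frac12\big(\Gamma_{22}^{a(x)}+\Gamma_{22}^{a(x')}\big)(x'-x)$. By (3.12), the cost is $\prec\|\omega_2^{1/2}v\|\|\omega_2^{1/2}v'\|$. Evenness gives $\bar\Gamma(x,x')=\bar\Gamma(x',x)$, so
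$$\iint v(x)\bar\Gamma v'(x')=\int v(x)\Big(\int\bar\Gamma\,dx'\Big)v'(x)\,dx-\frac12\iint(v(x)-v(x'))\,\bar\Gamma\,(v'(x)-v'(x')).$$
The last term is controlled by (3.14). By (3.12) and (3.13), $|\int\bar\Gamma\,dx'-\frac d4\mathcal I_{a(x)}|\prec\omega_2(x)$; this is again trivial when $\delta(x)\le2\ell$. The first bound in (3.15) now proves (3.11) for the mean.

*The fluctuations.* Write $\mathcal T_i=\mathcal T_{\phi_i}$. The estimate for the mean gives $\|\mathcal T_i\|_{\rm HS}^2\prec N2^{-ld}$.

We also have $\|\mathcal T_i\|_{\rm op}\prec1$. Indeed, $F_0$ and $F_2$ are bounded on $L^2$, $F_1$ is bounded on real functions by (3.3), and $\|\phi_i\|_{h,\infty}\le C$. The remaining factor satisfies $\|h\operatorname{div}\phi_i\cdot F_1g\|\prec\|g\|$, by (3.4) with $\varrho=C2^{-l}$.

The standard deviation of $N^{-1}\langle V_a\phi_i,V_a\phi_j\rangle$ is therefore at most
$$\sqrt2\,N^{-1}\|\mathcal T_i^*\mathcal T_j\|_{\rm HS}\prec N^{-1/2}2^{-ld/2}.$$
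It is negligible unless the supports of $\phi_i$ and $\phi_j$ are within $2\ell$ of each other. For each $i$, this leaves $\prec1$ indices $j$. By hypercontractivity and the Schur test, the centred matrix has norm $\prec N^{-1/2}2^{-ld/2}$. Since the coefficient vector of $v$ has norm $\asymp2^{ld/2}\|v\|$, the fluctuations contribute $\prec(h2^l)^{d/2}\|v\|\|v'\|$. ∎

### 3.4. Correction to an isometry

We now replace $\nu^{-1}V_{\hat a}$ by an exact isometry. We orthogonalize from coarse to fine, so that the larger errors at fine scales do not affect the coarse scales.

**Lemma 3.5.** *Let $\mathcal H_0\subset\dots\subset\mathcal H_{l_*}$ be Euclidean spaces with orthogonal projections $P_l$. Put $Q_l=P_l-P_{l-1}$, where $P_{-1}=0$. Let $V$ map $\mathcal H_{l_*}$ linearly into a Hilbert space, and suppose that $E=V^*V-I$ has norm at most $1/2$. Then there is an isometry $U_0$, depending continuously on $V$, such that*
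$$\|(V-U_0)v\|\le5\sum_l\|P_lEQ_lv\|\qquad\text{for all }v.$$

*Proof.* Let $\Pi_l$ be the orthogonal projection onto $V\mathcal H_{l-1}$, with $\Pi_0=0$. Let $W_l$ be the restriction of $(I-\Pi_l)V$ to the range of $Q_l$. The $W_l$ are injective and have mutually orthogonal ranges. Setting $U_0=W_l|W_l|^{-1}$ on the range of $Q_l$ therefore defines an isometry.

Let $v=Q_lv$. For $v'\in\mathcal H_{l-1}$ we have $\langle Vv,Vv'\rangle=\langle P_lEv,v'\rangle$ and $\|v'\|\le\sqrt2\|Vv'\|$. Hence $\|\Pi_lVv\|\le\sqrt2\|P_lEv\|$. Since $|s-1|\le|s^2-1|$ for $s\ge0$,
$$\|(W_l-U_0)v\|\le\|(W_l^*W_l-I)v\|=\|Q_lEv-Q_lV^*\Pi_lVv\|\le(1+\sqrt3)\|P_lEv\|.$$
Add the two bounds and sum over $l$. ∎

**Proposition 3.6.** *There are $\gamma>0$ and a linear isometry $U=U(t,X):L^2(D;\mathbb H)\to L^2(D)$, measurable in $(t,X)$ and not depending on $u$, such that*
$$\mathbb E_u\big\|m_a-m_{\hat a}-h^2\nu\,U(\Theta(a)-\Theta(\hat a))\big\|^2\le Ct^{-1-\gamma}.$$

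*Proof.* Choose $\kappa_0>0$ with $(1-\kappa_0)\alpha>d/2$, and $l_*$ with $2^{-l_*}\asymp h^{1-\kappa_0}$. Give $\mathcal H_{l_*}$ the inner product $\langle\cdot,\cdot\rangle_{\hat a}$. We use the notation of Lemma 3.5 with $V=\nu^{-1}V_{\hat a}$.

By Proposition 3.2 and Lemma 3.3(iii), the bound (3.11) holds with $\hat a$ in place of $a$ once $r\|v\|\|v'\|$ is added to its right side. In particular $\|E\|\prec r+h^{\kappa_0}$, so the observable event $\|E\|>1/2$ has negligible probability. On that event, let $U$ be a fixed isometry.

Otherwise, note that $J=\Theta'(\hat a)$ maps $\mathcal H_{l_*}$ isometrically into $L^2(D;\mathbb H)$. Define $U$ on its range by $UJ=U_0$. Extend $U$ by matching orthonormal bases of the two orthogonal complements, obtained by Gram–Schmidt from fixed bases. This construction is measurable.

The projections $P_l$ are uniformly bounded in the supremum norm. To see this, note that the matrix $2^{ld}\langle\phi_i,\phi_j\rangle_{\hat a}$ couples only neighbouring nodes, and that its spectrum lies in a fixed compact subset of $(0,\infty)$. A Neumann series shows that the entries of its inverse decay exponentially in the graph distance between nodes [10]. The inverse is thus bounded on $\ell^\infty$.

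Let $w=a-\hat a$ and $v=I_{l_*}w$. For $l\ge1$ we have $Q_lv=Q_l(v-I_{l-1}w)$. Proposition 3.2 and (3.9) therefore give $\|Q_lv\|_\infty\prec\min\{r,2^{-l\alpha}\}$. Put $\beta=\alpha-d/2>0$, so that $\sqrt N=b^{-\alpha-d/2}$ and $h=b^{2+2\beta/d}$. By Lemma 3.5,
$$\|(V_{\hat a}-\nu U_0)v\|\prec\sqrt N\sum_{l\le l_*}\big(r+(h2^l)^{d/2}+h2^{l/2}\big)\min\{r,2^{-l\alpha}\}\prec b^\beta+b^{(3-d)/2+2\beta/d}.$$

The expression in the proposition, divided by $h^2$, is
$$\big[h^{-2}(m_a-m_{\hat a})-V_{\hat a}w\big]+V_{\hat a}(w-v)+(V_{\hat a}-\nu U_0)v+\nu U\big(Jv-\Theta(a)+\Theta(\hat a)\big).$$
We have just bounded the third term. By Lemma 3.3, (3.9) and Taylor's theorem, the others are
$$\prec\sqrt N\big(r^2+2^{-l_*\alpha}\big)\le C\big(b^\beta+h^{(1-\kappa_0)\alpha-d/2}\big).$$
All of these bounds are positive powers of $h$. On the exceptional event, the expression in the proposition is at most $C(1+\|X\|_Y)$, whose moments grow polynomially in $t$. Since $h^4=t^{-1}$, the claim follows. ∎

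## 4. Equivalence in the small noise limit

We prove the equivalence, show that its regularity assumption is necessary, and then apply it to posteriors.

### 4.1. Regularity above $d/2$

**Theorem 4.1 (Equivalence).** *Let Assumptions 2.1 hold with $\alpha>d/2$. Then*
$$\Delta(\mathcal M_\varepsilon,\mathcal N_\varepsilon)\to0\qquad\text{as }\varepsilon\to0.$$
*If $\mathcal Z$ is bounded in $H^1_0(D)$, then $\Delta(\mathcal M_\varepsilon,\mathcal N_\varepsilon)\le C\varepsilon^c$ for some $c>0$.*

*Proof.* By enlarging $\mathcal A$, we may assume that $\alpha<2$. We use Lemma 2.4(i)–(ii) throughout.

Let $t_1=\varepsilon^{-2}$, and let $\mathbb P_u$ be the law of the $Y$-valued path $X_t=tp+B_t$, $0\le t\le t_1$. Here $B$ is a cylindrical Wiener process on $L^2(D)$, independent of $p$. The endpoint is sufficient, and $X_{t_1}/t_1$ has the law of $y$. We may therefore replace $\mathcal M_\varepsilon$ by $(\mathbb P_u)$.

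Let $\pi_u(t)$ be the conditional mean (3.1) at time $t$. Under $\mathbb P_u$, the process $X-\int\pi_u\,dt$ is a cylindrical Wiener process in the filtration of $X$. The density of $\mathbb P_u$ with respect to Wiener measure is
$$\exp\Big(\int\langle\pi_u,dX\rangle-\frac12\int\|\pi_u\|^2dt\Big).\tag{4.1}$$
These are the innovation formulas [21, Chapter 7], applied to the independent coordinates of $X$ in the eigenbasis of $L_a$.

*Step 1: changing the drift.* Fix a large $t_0\le t_1/2$. Write $N(t)=t^{d/4}$, so that $h^2\nu=\sqrt{N'(t)}$. Let $\hat a_t=\hat a(t,X_t)$ and $U_t=U(t,X_t)$. Define $\pi'_u=\pi_u$ for $t\le t_0$, and for $t>t_0$ put
$$\pi_u'=\pi^0+\sqrt{N'}\,U_t\Theta(a),\qquad\pi^0=m_{\hat a_t}-\sqrt{N'}\,U_t\Theta(\hat a_t).$$
The process $\pi^0$ does not depend on $u$.

We have $\|\pi'_u-\pi_u\|\le C(1+\|X_t\|_Y)$, and $X_t$ is Gaussian. Hence $\sup_{t\le t_1}\mathbb E_u\exp(s\|\pi_u'-\pi_u\|^2)<\infty$ for some $s>0$. This condition suffices for Girsanov's theorem [7, Theorem 10.14 and Proposition 10.17]. Thus (4.1) with $\pi'_u$ in place of $\pi_u$ defines a probability measure $\mathbb P_u'$, under which $X-\int\pi'_u\,dt$ is a cylindrical Wiener process.

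Put
$$\rho(t_0)^2=\sup_u\int_{t_0}^\infty\|L_a\Sigma_az\|^2dt=\sup_u\langle L_a^2(L_a^2+t_0)^{-1}z,z\rangle.$$
The last quadratic form is at most $\|z\|^2$, and at most $Ct_0^{-1/2}\|z\|_{H^1}^2$ for $z\in H^1_0(D)$. Since $\mathcal Z$ is compact, $\rho(t_0)\to0$. Proposition 3.6 gives
$$D_{\rm KL}(\mathbb P_u\|\mathbb P_u')=\frac12\int_{t_0}^{t_1}\mathbb E_u\|\pi_u-\pi_u'\|^2dt\le Ct_0^{-\gamma}+\rho(t_0)^2.$$
By Pinsker's inequality, we may pass to $(\mathbb P'_u)$ at a cost of $Ct_0^{-\gamma/2}+\rho(t_0)$.

*Step 2: identifying the new model.* Let $(e_j)$ be an orthonormal basis of $L^2(D;\mathbb H)$. Put $n=N(t_1)-N(t_0)$ and
$$Z_j=\int_{t_0}^{t_1}\sqrt{N'}\,\langle U_te_j,dX_t-\pi^0dt\rangle.$$
Because $U_t$ is an isometry, the density of $\mathbb P'_u$ is a product of three factors. The first is the likelihood of $X_{t_0}$, the second does not depend on $u$, and the third is
$$\exp\Big(\sum_j\langle\Theta(a),e_j\rangle Z_j-\frac n2\|\Theta(a)\|^2\Big).$$
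So $(X_{t_0},Z)$ is sufficient.

Under $\mathbb P_u'$, the variables $Z_j-n\langle\Theta(a),e_j\rangle$ are the terminal values of continuous martingales started at $t_0$. Their brackets are $\delta_{jk}(N(t)-N(t_0))$. By Lévy's characterization, they are independent $N(0,n)$ variables, independent of $X_{t_0}$. Thus $(\mathbb P'_u)$ is at distance zero from the observation of the independent pair
$$y_0=L_a^{-1}\eta+t_0^{-1/2}\xi,\qquad y_1=\Theta(a)+n^{-1/2}\xi_1.$$

*Step 3: the initial data.* By sufficiency of the weighted mean, $\mathcal N_\varepsilon$ is at distance zero from the observation of the independent triple
$$\tilde y_0=\Theta(a)+N(t_0)^{-1/2}\xi_0,\qquad y_1,\qquad z+\xi_2.$$
The set $\mathcal A$ has a $\varrho$-net in the uniform norm with log-cardinality $O(\varrho^{-d/\alpha})=O(\varrho^{-2})$. Let $\check a(y_1)$ be the least squares estimator over this net. The usual union bound gives
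$$\mathbb E\|\Theta(\check a)-\Theta(a)\|^2\le C(\varrho^2+\varrho^{-2}/n).$$
Take $\varrho=n^{-1/4}$. Since $\Theta$ is bi-Lipschitz and $\alpha>1$, interpolation yields $\mathbb E\|\check a-a\|_{C^1}\le Ct_1^{-c_1}$ for some $c_1\in(0,1)$.

Replace $a$ by $\check a$ in the definitions of $y_0$ and $\tilde y_0$. We have $\|L_a^{-1}-L_{\check a}^{-1}\|_{\rm HS}\le C\|a-\check a\|_{C^1}$. Conditionally on $(y_1,\eta)$, each replacement only shifts a Gaussian mean. The joint laws therefore change by at most $Ct_0^{1/2}t_1^{-c_1}$ in total variation.

The conditional law of $\tilde y_0$ given the other two observations no longer depends on $u$, so $\tilde y_0$ may be discarded. Given $y_1$, the covariance of $y_0$ is now known. Whitening in the eigenbasis of $L_{\check a}$ transforms $y_0$ invertibly into
$$(I+L_{\check a}^2/t_0)^{-1/2}z+\xi_2.$$
Since $(1-\sqrt s)^2\le1-s$ on $[0,1]$, the mean here is within $\rho(t_0)$ of $z$. Altogether,
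$$\Delta(\mathcal M_\varepsilon,\mathcal N_\varepsilon)\le C\big(t_0^{-\gamma/2}+\rho(t_0)+t_0^{1/2}t_1^{-c_1}\big).$$
Choosing $t_0=t_1^{c_1}$ proves both claims. ∎

### 4.2. Regularity at or below $d/2$

The following result is analogous to the counterexample for regression in [5]. Here the obstruction is a finely layered medium.

**Theorem 4.2 (Sharpness).** *Let Assumptions 2.1 hold with $\alpha\le d/2$, and let $\mathbb S$ contain the diagonal matrices. Then Le Cam's distance between $\mathcal M_\varepsilon$ and $\mathcal N_\varepsilon$, and hence also $\Delta$, has a positive lower limit as $\varepsilon\to0$.*

*Proof.* Fix $z\in\mathcal Z$ and a nonzero $\chi\in C_c^\infty(D)$ with $|\chi|\le1$. Let $h=\varepsilon^{1/2}$. For constants $K\ge1$ and $0<s\le1$, put
$$\lambda=K/h,\qquad\varrho=sh^{d/2},\qquad w=\varrho\,\chi(x)\cos(\lambda x_1)\,\mathbf e_2\mathbf e_2^\top.$$
Then $\|w\|_{C^\alpha}\le CsK^{d/2}$, so $I+w\in\mathcal A$ when $sK^{d/2}$ is small. We compare the parameters $(I,z)$ and $(I+w,z)$ for small $h$. Below, $c$ and $C$ do not depend on $K$ or $s$. In $\mathcal N_\varepsilon$ the two laws are at total variation distance at least $cs$.

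Let $G=L_I^{-1}$ and $\mathcal T=GL_wG$. Since $\|G^{1/2}L_wG^{1/2}\|_{\rm op}\le\varrho$, a Neumann series gives
$$\|L_{I+w}^{-1}-G\|_{\rm HS}\le\|\mathcal T\|_{\rm HS}+2\varrho^2\|G\|_{\rm HS}.$$
In $\int\chi\cos(\lambda x_1)\,\partial_2\phi\,\partial_2\psi$, integrate by parts twice in $x_1$. In any term with three derivatives on one function, integrate by parts once more in $x_2$; this does not differentiate the cosine. The integral is thus at most $C\lambda^{-2}\|\phi\|_{H^2}\|\psi\|_{H^2}$, and so $\|\mathcal T\|_{\rm op}\le C\varrho\lambda^{-2}$.

Let $\Pi$ be the spectral projection of $L_I$ onto $[0,\lambda^2]$. By Weyl's law,
$$\|\mathcal T\|_{\rm HS}\le2\|\mathcal T\|_{\rm op}\|\Pi\|_{\rm HS}+\varrho\|G(I-\Pi)\|_{\rm HS}\le C\varrho\lambda^{d/2-2}.$$
Conditioning on $\eta$, the total variation distance between the two laws in $\mathcal M_\varepsilon$ is at most
$$Ch^{-2}\big(\varrho\lambda^{d/2-2}+\varrho^2\big)\le Cs\big(K^{d/2-2}+s\big).$$
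Choosing $K$ large and then $s$ small makes this at most $cs/2$. The total variation distances in two models differ by at most twice their Le Cam distance, which proves the theorem. ∎

### 4.3. Posterior distributions

In this subsection $\alpha>d/2$. Expectations are taken with $u\sim\mu_0$, with $y$ generated by model (iii), and with $\tilde y\sim\mathsf K_\varepsilon(y,\cdot)$.

**Corollary 4.3 (Merging of posteriors).**

(i) *There are kernels $\mathsf K_\varepsilon$ such that*
$$\sup_{\mu_0}\ \mathbb E\,d_{\rm TV}(\mu^y,\tilde\mu^{\tilde y})\to0,$$
*where the supremum is over all priors on $\mathcal U$.*

(ii) *Let $\mu_0$ be any prior on $C(\bar D;\mathbb S_+)\times L^2(D)$ under which $a\in C^\alpha$ almost surely. Then there are kernels $\mathsf K_\varepsilon$ such that $\mathbb E\,d_{\rm TV}(\mu^y,\tilde\mu^{\tilde y})\to0$.*

*Proof.* Part (i) follows from Theorem 4.1 and Lemma 2.4(iii). For (ii), tightness provides sets $\mathcal U_k$ as in Assumptions 2.1 with $\mu_0(\mathcal U_k)\to1$. Let $k=k(\varepsilon)\to\infty$ so slowly that $\Delta$, computed over $\mathcal U_k$, still tends to zero. Then $\bar d\to0$ in Lemma 2.4(iii). ∎

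Part (ii) covers the usual log-normal priors with $C^\alpha$ samples. If the Gaussian prior is placed on $\Theta(a)$ instead, the additive model is conjugate.

**Corollary 4.4 (Gaussian approximation).** *Let $a$ be scalar, with $\Theta(a)=a^{-d/4}/c_d$, and let $a$ and $z$ be independent under the prior. Let $N(\vartheta_0,\mathcal C_0)$ give full mass to $C^\alpha(\bar D)$ and positive mass to $\mathcal O=\{\vartheta:\min\vartheta>0\}$. Take this measure, conditioned on $\mathcal O$, as the prior for $\vartheta=a^{-d/4}$. Then the posterior $\mu_\vartheta^y$ of $\vartheta$ satisfies*
$$\mathbb E\,d_{\rm TV}\Big(\mu^y_\vartheta,\ N\big(\bar\vartheta,\ (\mathcal C_0^{-1}+c_d^{-2}\varepsilon^{-d/2}I)^{-1}\big)\Big)\to0.$$
*Here $\bar\vartheta$ is the MAP estimator computed from $\tilde y$ in the linear model (1.1), under the unconditioned Gaussian prior.*

*Proof.* Call the displayed Gaussian measure $\mathsf G$. The $\vartheta$-marginal of $\tilde\mu^{\tilde y}$ is $\mathsf G$ conditioned on $\mathcal O$, so its distance from $\mathsf G$ is $\mathsf G(\mathcal O^c)$.

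Realize the additive data at all noise levels by one process $t\vartheta+B_t$, whose path determines $\vartheta$. Martingale convergence gives $\mathsf G(\mathcal O)\to\mathbf 1_{\mathcal O}(\vartheta)$ almost surely under the unconditioned prior, and hence under the conditioned prior. The law of $\tilde y$ produced by $\mathsf K_\varepsilon$ is within $o(1)$ in total variation of its law in the additive model. Now apply Corollary 4.3(ii). ∎

**Remark 4.5.** Theorem 4.1 is uniform in $u$, so it also has frequentist consequences. Any procedure for (1.1) transfers to (iii), and conversely, with a uniformly vanishing change in risk for every bounded loss. Asymptotic minimax risks for bounded losses, optimal tests and the coverage of confidence sets can therefore all be studied in (1.1).

## 5. Conclusions and future work

For the stochastic Darcy equation, operator-valued multiplicative noise is asymptotically additive exactly when the conductivity tensor has Hölder exponent greater than $d/2$. One realization carries the same information as a direct noisy image of the whole tensor together with an observation of the source. Randomness of the source thus removes both the non-uniqueness and the loss of derivatives present in the deterministic problem.

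Several questions remain. The exponent in Theorem 4.1 has not been optimized, and the kernels are not designed for computation. The results of Section 4.3 average over data generated from the prior, and we have not proved merging at a prescribed true state. It would also be interesting to treat coloured or non-Gaussian sources, and data observed on only part of the domain.

## Appendix A. Additional proofs

*Proof of Lemma 2.4.* (i) Let $(\mathsf K,\mathsf K')$ link $(\mathbb P_u)$ to $(\mathbb Q_u)$, and let $(\mathsf L,\mathsf L')$ link $(\mathbb Q_u)$ to $(\mathbb O_u)$. Consider the measures
$$\mathbb P_u(dx)\mathsf K(x,dy)\mathsf L(y,dw),\qquad\mathbb Q_u(dy)\mathsf K'(y,dx)\mathsf L(y,dw),\qquad\mathbb O_u(dw)\mathsf L'(w,dy)\mathsf K'(y,dx).$$
Consecutive measures differ by at most the errors of the two links. Now integrate out $y$.

(ii) In the first case use identity kernels. In the second use the statistic and the common conditional law given the statistic.

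(iii) The two joint laws of $(y,\tilde y,u)$ have the forms $\mathsf m(dy,d\tilde y)\mu^y(du)$ and $\mathsf m'(dy,d\tilde y)\tilde\mu^{\tilde y}(du)$. They are within $\bar d$ of each other, and hence so are $\mathsf m$ and $\mathsf m'$. Replacing $\mathsf m'$ by $\mathsf m$ gives the claim. ∎

*Proof of Lemma 3.1.* Write $f=S_ag$ and $m=L_a^{-1}f$, so that $\|m\|_{H^2}\le C$.

(i) Let $\kappa>0$ be small. By (3.3) with $q=2$ and the Gagliardo–Nirenberg inequalities, $\|f\|_{C^\kappa}\le Ch^{-d/2-\kappa}$ and $\|f\|_{d/(1-\kappa)}\le Ch^{1-d/2-\kappa}$. Then (3.2) and Morrey's inequality give
$$\|f\|_{C^\kappa}+h^{-1}\|\nabla m\|_{C^\kappa}+\|\nabla^2m\|_{C^\kappa}\le Ch^{-d/2-\kappa}.\tag{A.1}$$

(ii) Let $e=\exp(-c|\cdot-x|/h)$. Test $(h^2L_a+i)f=g$ against $e^2\bar f$ and take absolute values. This gives
$$\|he\nabla f\|^2+\|ef\|^2\le C\|eg\|\|ef\|+Cc\|he\nabla f\|\|ef\|.$$
For small $c$ it follows that $\|ef\|\le C\|eg\|$. Hence $\|f\|_{L^2(D\cap B(x,\ell/2))}\le C\exp(-c\ell/2h)$, which is negligible.

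For real $g$ we have $\operatorname{Re}m=-h^2\operatorname{Im}f$. Thus $\operatorname{Re}m$ is negligible in $L^2(D\cap B(x,\ell/2))$, and by (A.1) it is polynomially bounded in $C^{2+\kappa}$. By interpolation, its first two derivatives at $x$ are negligible. So is $\operatorname{Re}f(x)=L_a\operatorname{Re}m(x)$.

(iii) If $d=2$ and $j=1$, the claim is part (i), so we exclude this case. Let $K_j$ be the convolution kernel of $T_j^A$. By Plancherel's theorem, $K_j$ and its derivative in $A$ have $L^2$ norm $O(\sqrt N)$. We may therefore assume that $A=a(x)$ and, by (i), that $\delta=\delta(x)\ge h$.

The symbols of $T_0^A$ and $T_2^A$ satisfy Mikhlin's derivative bounds of all orders, uniformly in $h$. The symbol of $hT_1^A$ satisfies the same bounds with an extra factor $|k|^{-1}$. Consequently
$$|K_0(\zeta)|+|K_2(\zeta)|\le C|\zeta|^{-d},\qquad|K_1(\zeta)|\le Ch^{-1}|\zeta|^{-2}.$$

Let $\chi$ be a standard cutoff supported in $B(x,\delta)$ and equal to one on $B(x,\delta/2)$. Define
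$$\mathcal C\phi=L_A(\chi\phi)-\chi L_a\phi=\chi(a-A):\nabla^2\phi+\chi\operatorname{div}a\cdot\nabla\phi-\big(2A\nabla\chi\cdot\nabla\phi+\phi\,A:\nabla^2\chi\big).\tag{A.2}$$
On $\mathbb R^d$ we have $(h^2L_A+i)(\chi f)=\chi g+h^2\mathcal Cf$ and $L_A(\chi m)=\chi f+\mathcal Cm$. Hence
$$T_jg(x)-T_j^Ag(x)=T_j^A\big((\chi-1)g+h^2\mathcal Cf\big)(x)+\mathbf 1_{j\ge1}\,h^{j-2}\nabla^jL_A^{-1}\mathcal Cm(x).\tag{A.3}$$

By (3.3), the function $(\chi-1)g+h^2\mathcal Cf$ at $x+\zeta$ is bounded by $h+|\zeta|\mathbf 1_{|\zeta|<\delta}+\mathbf 1_{|\zeta|>\delta/2}$ times a function of bounded $L^2$ norm. By Cauchy–Schwarz, the first term of (A.3) is $\prec h^{1-d/2}+\delta^{-d/2}$ for $j=0,2$, and at most $Ch^{-1}\delta^{-1/2}$ for $j=1$. These are the required bounds.

For the second term, write $\mathcal Cm=f_1+f_2+f_3$ according to the three summands in (A.2). The function $f_3$ is supported in $\delta/2\le|\zeta|\le\delta$, and $\|f_3\|\prec1$ by (3.4).

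When $j=2$, the operator $\nabla^2L_A^{-1}$ is a singular integral with kernel $O(|\zeta|^{-d})$. Since $f_1(x)=0$, the contribution of $f_1$ is at most
$$C\int_{|\zeta|<\delta}|\zeta|^{1-d}|\nabla^2m(x+\zeta)|\,d\zeta\prec h^{1-d/2}.$$
Here we used (A.1) for $|\zeta|<h$ and Cauchy–Schwarz elsewhere. The contribution of $f_2$ is at most $C\|f_2\|_{C^\kappa}\le Ch^{1-d/2-2\kappa}$ for every small $\kappa$. That of $f_3$ is $\prec\delta^{-d/2}$.

When $j=1$ and $d=3$, the kernel is $O(h^{-1}|\zeta|^{-2})$. The contributions of $f_1$ and $f_2$ are at most $Ch^{-1}(\|\nabla^2m\|_2+\|\nabla m\|_6)\le Ch^{-1}$. That of $f_3$ is $\prec h^{-1}\delta^{-1/2}$. In both cases the total is $\prec\sqrt N\omega_j(x)$. ∎

## References

[1] R. Altmeyer and M. Reiß, Nonparametric estimation for linear SPDEs from local measurements, *Ann. Appl. Probab.* 31 (2021).

[2] E. Anderes and S. Chatterjee, Consistent estimates of deformed isotropic Gaussian random fields on the plane, *Ann. Statist.* 37 (2009).

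[3] D. Bolin and K. Kirchner, Equivalence of measures and asymptotically optimal linear prediction for Gaussian random fields with fractional-order covariance operators, *Bernoulli* 29 (2023).

[4] L. D. Brown and M. G. Low, Asymptotic equivalence of nonparametric regression and white noise, *Ann. Statist.* 24 (1996).

[5] L. D. Brown and C.-H. Zhang, Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2, *Ann. Statist.* 26 (1998).

[6] C. Butucea, A. Meister and A. Rohde, Asymptotic equivalence of locally stationary processes and bivariate Gaussian white noise, arXiv:2410.05751.

[7] G. Da Prato and J. Zabczyk, *Stochastic Equations in Infinite Dimensions*, 2nd ed., Cambridge University Press, 2014.

[8] M. Dashti and A. M. Stuart, The Bayesian approach to inverse problems, in *Handbook of Uncertainty Quantification*, Springer, 2017.

[9] E. B. Davies, *Heat Kernels and Spectral Theory*, Cambridge University Press, 1989.

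[10] S. Demko, W. F. Moss and P. W. Smith, Decay rates for inverses of band matrices, *Math. Comp.* 43 (1984).

[11] M. M. Dunlop, Multiplicative noise in Bayesian inverse problems: Well-posedness and consistency of MAP estimators, arXiv preprint, 2019.

[12] R. Eldan, D. Mikulincer and A. Zhai, The CLT in high dimensions: quantitative bounds via martingale embedding, *Ann. Probab.* 48 (2020).

[13] L. Erdős, A. Knowles and H.-T. Yau, Averaging fluctuations in resolvents of random band matrices, *Ann. Henri Poincaré* 14 (2013).

[14] G.-A. Fuglstad, F. Lindgren, D. Simpson and H. Rue, Exploring a new class of non-stationary spatial Gaussian random fields with varying local anisotropy, *Statist. Sinica* 25 (2015).

[15] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.

[16] M. Giordano and R. Nickl, Consistency of Bayesian inference with Gaussian process priors in an elliptic inverse problem, *Inverse Problems* 36 (2020).

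[17] G. K. Golubev, M. Nussbaum and H. H. Zhou, Asymptotic equivalence of spectral density estimation and Gaussian white noise, *Ann. Statist.* 38 (2010).

[18] J. Komlós, P. Major and G. Tusnády, An approximation of partial sums of independent RV's, and the sample DF. I, *Z. Wahrsch. Verw. Gebiete* 32 (1975).

[19] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*, Springer, 1986.

[20] F. Lindgren, H. Rue and J. Lindström, An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach, *J. R. Stat. Soc. B* 73 (2011).

[21] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed., Springer, 2001.

[22] J. R. Munkres, *Elementary Differential Topology*, Princeton University Press, 1966.

[23] R. Nickl and G. P. Paternain, On some information-theoretic aspects of non-linear statistical inverse problems, arXiv:2107.09488.

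[24] M. Nussbaum, Asymptotic equivalence of density estimation and Gaussian white noise, *Ann. Statist.* 24 (1996).

[25] G. Pasemann and M. Reiß, Information bounds for inference in stochastic evolution equations observed under noise, arXiv:2505.14051.

[26] M. Reiß, Asymptotic equivalence for inference on the volatility from noisy observations, *Ann. Statist.* 39 (2011).
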